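\documentclass{article}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
{\theorembodyfont{\rmfamily}
  \newtheorem{example}[theorem]{Example}
  \newtheorem{remark}[theorem]{Remark}}
\newenvironment{prooff}{\noindent{\em Proof.}}{$\blacksquare$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\two}{\boldsymbol{2}}
\newcommand{\bl}{\boldsymbol{l}}
\DeclareMathOperator{\Lin}{Lin}

\begin{document}

\title{Grade of Membership Analysis:\\
       A Short Proof of the Theorem on the Main System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kovtun, Akushevich, Manton and Tolley based grade of membership analysis
on a system of equations whose coefficients are observable probabilities.
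Their main result says that a basis of the latent subspace and the
conditional moments of the hidden state solve this system, and that under
rank conditions the system determines the subspace, the conditional
expectations and the conditional variances.

We give a short proof. The equations linking the unknowns hold for the
monomials of a single point, so a solution is obtained by averaging. The
subspace is read off one matrix product, and one induction determines the
moments of all orders. Two clauses of the original statement are false as
printed; we give counterexamples and prove the corrected clauses.

\smallskip\noindent
{\em {\bf Keywords:} Grade of membership analysis, linear latent structure,
identifiability, conditional moments.}

\smallskip\noindent
{\em {\bf AMS subject classifications:} Primary 62H12; secondary 15A83.}
\end{abstract}

%=======================================================================
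\section{Introduction}

Grade of membership (GoM) analysis goes back to Woodbury and Clive
\cite{WC74}. One observes categorical measurements $X=(X_1,\dots,X_J)$ on an
individual and asks what they reveal about a hidden state $G\in\R^K$. The
probabilities of the outcomes depend linearly on $G$, so they lie in a
$K$-dimensional subspace $Q$.

Kovtun, Akushevich, Manton and Tolley \cite{KAMT04} reduced this question to
a system of equations. Their main result has three parts:
\begin{enumerate}
\item A basis of $Q$ and the conditional moments of $G$ solve the system
      (their theorem 7.1).
\item Under a condition on matrix completions, every solution gives a basis
      of $Q$, and the system can be solved in two steps
      (their theorems 7.3 and 7.5 and corollary 7.6).
\item Under rank conditions on the basis, the system determines conditional
      expectations and variances (their theorem 7.8).
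\end{enumerate}
The later articles \cite{AKYM05,KAMT05a,KAMT05b} restate the result and refer
to \cite{KAMT04} for its proof, which is the only one known to us. Generic
identifiability is discussed in \cite{KAMT05a}, and infinite families of
measurements in \cite{KAY14}.

We prove the three parts in theorems \ref{th:exist}, \ref{th:space} and
\ref{th:moments}, in one paragraph each and without using any earlier result
on the model. The simplification has two sources.

The first is to check the equations before averaging. In \cite{KAMT04} they
are derived from conditional densities (equations (21)--(29) there) and from
summation and counting rules for three families of indices (propositions 3.1,
6.1, 6.3 and 6.4). Solutions are then carried between bases by a tensor
transformation law (section 6.4). Here all of this is replaced by the
one-line identity (\ref{eq:point}) and the multinomial theorem.

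The second is to subtract two solutions instead of solving selected square
subsystems. This removes the choice of minors and the separate treatment of
expectations and variances. It also gives more, since the same induction
covers moments of every order.

Some ingredients are inherited. The dimension count in theorem \ref{th:space}
is that of \cite{KAMT04}, and the factorization it uses appears column by
column there and in \cite[section 2.3]{AKYM05}. Lowering the order of a moment
by fixing one more outcome also comes from \cite{KAMT04}. The number
$d(\ell)$ that controls our induction is the minimum distance of a linear
code, counted in blocks. Theorem \ref{th:moments} is thus a relative of
Toh\u{a}neanu's description of minimum distance by products of linear forms
\cite{Toh10}, and the condition $d(\ell)\ge2$ resembles the row deletion
condition of factor analysis \cite{AR56}.

The printed statement needs two corrections. Where theorem 7.1 and corollary
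7.6(a) of \cite{KAMT04} allow any basis, the basis should be normalized, as
the derivation there tacitly assumes. In the variance clause, theorem 7.8(b),
the rank must survive deletion of a whole measurement, not just of one
outcome. We show that both clauses fail without these corrections. The
corrected clauses cover every case in which the original arguments are valid.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the
model. Section \ref{sec:main} states and proves the main result. Section
\ref{sec:limits}, on which the proof does not depend, contains the
counterexamples and examines the sharpness of the rank condition.

%=======================================================================
\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Measurement $j\in\{1,\dots,J\}$ has outcomes $1,\dots,L_j$, and
$|L|=\sum_j L_j$. A vector $q\in\R^{|L|}$ has coordinates $q_{jl}$; its $j$th
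{\em block} is $(q_{jl})_l$.

The letter $\alpha$ denotes a real $|L|\times K$ matrix with entries
$\alpha^k_{jl}$. Its $j$th block $\alpha_j$ is an $L_j\times K$ matrix, and
$\Lin(\alpha)$ is its column space. We call $\alpha$ a basis of a subspace if
its columns form one.

For a vector $v=(v_1,\dots,v_K)$ of nonnegative integers and $g\in\R^K$, put
\[
|v|=\sum_k v_k,\qquad g^v=\prod_k g_k^{v_k},\qquad
C_v=\frac{|v|!}{v_1!\cdots v_K!}.
\]
The $k$th unit vector is $\one_k$, and $\two_k=\one_k+\one_k$. Expectation and
variance are denoted by $\E$ and $\D$.

\subsection{Indexing outcomes}

A {\em pattern} is an integer vector $\ell=(\ell_1,\dots,\ell_J)$ with
$0\le\ell_j\le L_j$. The measurements in $Z(\ell)=\{j\mid\ell_j=0\}$ are left
unspecified: the event $X=\ell$ means that $X_j=\ell_j$ for all
$j\notin Z(\ell)$. For $j\in Z(\ell)$ and $1\le l\le L_j$, the pattern
$\ell+\bl_j$ is obtained by writing $l$ in position $j$. For $q\in\R^{|L|}$
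put
\[
q^\ell=\prod_{j\notin Z(\ell)}q_{j\ell_j},
\qquad\text{so that}\qquad q^{\ell+\bl_j}=q_{jl}\,q^\ell .
\]

%=======================================================================
\section{The Problem}
\label{sec:problem}

An individual is described by a random vector $\beta\in\R^{|L|}$ whose blocks
are probability vectors. The following assumptions of \cite{KAMT04} are in
force throughout.
\begin{enumerate}
\item[(G1)] $\Pr(X=\ell\mid\beta)=\beta^\ell$ for every pattern $\ell$.
\item[(G2)] The smallest linear subspace $Q$ that contains $\beta$ almost
            surely has dimension $K$.
\end{enumerate}
The observable quantities are $M_\ell=\Pr(X=\ell)$.

A basis $\alpha$ of $Q$ defines the hidden state $G$ by $\beta=\alpha G$.
Since $G$ is a bounded function of $\beta$, (G1) gives
\begin{equation}
\label{eq:cond}
\E(G^v\beta^\ell)=\E\bigl(G^v\,1_{\{X=\ell\}}\bigr)
                 =M_\ell\,\E(G^v\mid X=\ell),
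\end{equation}
where the last expression is read as $0$ if $M_\ell=0$.

A basis is {\em normalized} if $\sum_l\alpha^k_{jl}=1$ for all $j$ and $k$.
This is condition $(\Lambda_0)$ of \cite{KAMT04}, written in coordinates.

The problem is to recover $Q$ and the conditional moments of $G$ from the
numbers $M_\ell$.

%=======================================================================
\section{Main system of equations}
\label{sec:main}

The unknowns are a matrix $\alpha$ and numbers $h^v_\ell$ with
$|v|\le|Z(\ell)|$. The {\em main system}, numbered (36) in \cite{KAMT04}, is
\begin{align}
\sum_k\alpha^k_{jl}\,h^{v+\one_k}_\ell&=h^v_{\ell+\bl_j}
   &&\text{for } |v|<|Z(\ell)|,\ j\in Z(\ell),\ 1\le l\le L_j, \tag{S1}\\
h^0_\ell&=M_\ell
   &&\text{for all }\ell, \tag{S2}\\
\sum_{|v|=n}C_v\,h^v_0&=1
   &&\text{for } 0\le n\le J. \tag{S3}
\end{align}

\subsection{Existence of solutions}

\begin{theorem}
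\label{th:exist}
Let $\alpha$ be a basis of $Q$. Then $\alpha$ and
$h^v_\ell=M_\ell\,\E(G^v\mid X=\ell)$ satisfy {\rm(S1)} and {\rm(S2)}. If
$\alpha$ is normalized, they also satisfy {\rm(S3)}.
\end{theorem}

\begin{prooff}
For every point $g\in\R^K$ the numbers $g^v(\alpha g)^\ell$ satisfy (S1):
\begin{equation}
\label{eq:point}
\sum_k\alpha^k_{jl}\,g^{v+\one_k}(\alpha g)^\ell
 =g^v(\alpha g)_{jl}(\alpha g)^\ell
 =g^v(\alpha g)^{\ell+\bl_j}.
\end{equation}
Put $g=G$ and take expectations. By (\ref{eq:cond}), this gives (S1) for $h$.
Equation (S2) is the definition of $h$ at $v=0$. If $\alpha$ is normalized,
then $\sum_kG_k=\sum_l\beta_{1l}=1$, and (S3) is the multinomial expansion of
$\E\bigl((\sum_kG_k)^n\bigr)=1$.
\end{prooff}

\subsection{Uniqueness of the subspace}

The {\em moment matrix} has a row for each pair $jl$ and a column for each
pattern $\ell$ with $Z(\ell)\ne\varnothing$. Its entry is $M_{\ell+\bl_j}$ if
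$j\in Z(\ell)$, and is unspecified otherwise. A {\em completion} fills the
unspecified entries with real numbers. The third assumption of \cite{KAMT04}
is:
\begin{enumerate}
\item[(G3)] There is a set $\mcK$ of columns on which all completions of rank
at most $K$ agree, and their common submatrix $\bar M[\mcK]$ has rank $K$.
\end{enumerate}

\begin{theorem}
\label{th:space}
The moment matrix has a completion of rank at most $K$; in particular, its
fully specified minors of larger order vanish. If {\rm(G3)} holds, then every
pair $(\alpha,h)$ satisfying {\rm(S1)} and {\rm(S2)} has
\[
\Lin(\alpha)=\Lin(\bar M[\mcK])=Q.
\]
\end{theorem}

\begin{prooff}
For any such pair, let $H$ be the matrix $(h^{\one_k}_\ell)_{k,\ell}$. By (S2)
and the case $v=0$ of (S1), the product $\alpha H$ is a completion, and its
rank is at most $K$. Theorem \ref{th:exist} supplies a pair, which proves the
first claim. Under (G3), the columns of $\bar M[\mcK]$ are columns of
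$\alpha H$. They span a $K$-dimensional subspace of $\Lin(\alpha)$, hence all
of it. The pair from theorem \ref{th:exist} shows that this subspace is $Q$.
\end{prooff}

\begin{corollary}
\label{cor:steps}
Under {\rm(G3)}, the main system can be solved in two steps. First, form
$\alpha$ from $K$ independent columns of $\bar M[\mcK]$, dividing column
$\ell$ by $M_\ell$ (any other normalized basis of their span will also do).
Second, solve the resulting linear system for $h$. The matrix of every other
solution is $\alpha A$ with $A$ nonsingular.
\end{corollary}

\begin{prooff}
For the pair from theorem \ref{th:exist}, column $\ell$ of $\alpha H$ is
$\E(\beta^\ell\beta)$, a nonnegative vector with all block sums equal to
$M_\ell$. So the first step gives a normalized basis of $Q$, and the linear
system is consistent by theorem \ref{th:exist}. By theorem \ref{th:space},
the matrix of any solution is also a basis of $Q$.
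\end{prooff}

\subsection{Uniqueness of the conditional moments}

For a fixed matrix $\alpha$, put
\begin{equation}
\label{eq:d}
d(\ell)=\min_{x\in\R^K,\ x\ne0}
        \bigl|\{j\in Z(\ell)\mid\alpha_jx\ne0\}\bigr|.
\end{equation}
Equivalently, $d(\ell)$ is the least number of blocks that must be deleted
from the matrix $(\alpha_j)_{j\in Z(\ell)}$ to make its rank less than $K$.
Directly from the definition, $d(\ell)\le|Z(\ell)|$ and
$d(\ell+\bl_j)\ge d(\ell)-1$.

\begin{theorem}
\label{th:moments}
For a fixed $\alpha$, any two solutions $h$ of {\rm(S1)} and {\rm(S2)} have
the same entries $h^v_\ell$ for $|v|\le d(\ell)$. If $\alpha$ is a basis of
$Q$, which is automatic under {\rm(G3)}, these entries equal
$M_\ell\,\E(G^v\mid X=\ell)$.
\end{theorem}

\begin{prooff}
The difference $\delta$ of two solutions satisfies (S1), and
$\delta^0_\ell=0$ for all $\ell$. Suppose the first claim holds for order $n$.
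Let $|v|=n<d(\ell)$ and put $x=(\delta^{v+\one_k}_\ell)_k$. For
$j\in Z(\ell)$ and all $l$ we have $d(\ell+\bl_j)\ge n$, so
\[
(\alpha x)_{jl}=\delta^v_{\ell+\bl_j}=0.
\]
Since $d(\ell)>0$, this forces $x=0$, which is the claim for order $n+1$. For
the second claim, compare with the solution of theorem \ref{th:exist}.
\end{prooff}

The cases $d(\ell)\ge1$ and $d(\ell)\ge2$ read as follows.

\begin{corollary}
\label{cor:meanvar}
Let $(\alpha,h)$ solve the main system, let $\alpha$ be a basis of $Q$, and
let $M_\ell>0$.
\begin{enumerate}
\item[\rm(a)] If $(\alpha_j)_{j\in Z(\ell)}$ has rank $K$, then
$\E(G_k\mid X=\ell)=h^{\one_k}_\ell/M_\ell$ for every $k$.
\item[\rm(b)] If, moreover, it keeps rank $K$ when any one block is deleted,
then for every $k$
\[
\D(G_k\mid X=\ell)=h^{\two_k}_\ell/M_\ell-\bigl(h^{\one_k}_\ell/M_\ell\bigr)^2 .
\]
In particular, this holds if the matrix has $K+1$ rows, taken from different
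blocks, any $K$ of which are independent.
\end{enumerate}
\end{corollary}

This completes the proof of the main result.

%=======================================================================
\section{Limits of the result}
\label{sec:limits}

We first justify the two corrections.

\begin{remark}
An arbitrary basis of $Q$ need not extend to a solution. Let $\alpha$ be twice
a normalized basis. Summing (S1) over $l$, with $v=0$, $\ell=0$ and $j=1$, and
using (S2), we get $2\sum_kh^{\one_k}_0=1$. This contradicts (S3) for $n=1$.
$\blacksquare$
\end{remark}

Theorem 7.8(b) of \cite{KAMT04} asserts that the variances are determined
whenever $(\alpha_j)_{j\in Z(\ell)}$ has rows $j_0l_0,\dots,j_Kl_K$, any $K$ of
them independent, with $j_0\notin\{j_1,\dots,j_K\}$. It allows repetitions
among $j_1,\dots,j_K$. Its proof applies the result on expectations after
fixing the outcome of measurement $j_k$, for each $k\ge1$. This needs rank $K$
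to survive deletion of the whole block $j_k$. Deleting any other block leaves
the rows $j_1l_1,\dots,j_Kl_K$ in place, so the proof needs exactly the
hypothesis of corollary \ref{cor:meanvar}(b). Without that hypothesis the
assertion can fail, even under (G3).

\begin{example}
Take four binary measurements and a random variable $T\in[0,1]$. Let the first
three blocks of $\beta$ be $(T,1-T)$, and let the fourth be
$(\frac12,\frac12)$. Consider two laws for $S=4T$:
\begin{itemize}
\item $S=0,2,4$ with probabilities $\frac18,\frac34,\frac18$;
\item $S=1,3$ with probabilities $\frac12,\frac12$.
\end{itemize}
In both cases $K=2$ and $G=(T,1-T)$ for the same normalized basis:
$\alpha_1,\alpha_2,\alpha_3$ are identity matrices, and all entries of
$\alpha_4$ equal $\frac12$. The first four moments of $S$ are $2,5,14,44$ and
$2,5,14,41$, respectively. Each $\beta^\ell$ has degree at most $3$ in $T$, so
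the two laws give the same numbers $M_\ell$.

To check (G3), consider the columns indexed by $(0,0,0,0)$, $(1,0,0,0)$ and
$(0,1,0,0)$. Their third blocks are $(\frac12,\frac12)$,
$(\frac5{16},\frac3{16})$ and $(\frac5{16},\frac3{16})$, which span $\R^2$. In
a completion of rank at most $2$, a column is therefore determined by its
third block, so the last two columns coincide. Every entry is specified in at
least one of these two, and the first column is fully specified. Thus (G3)
holds with $\mcK$ consisting of these three columns.

Now let $\ell=(1,1,0,0)$. The two rows of $\alpha_3$ and one row of $\alpha_4$
are pairwise independent, so the printed hypothesis holds with $j_1=j_2=3$ and
$j_0=4$. However, by (\ref{eq:cond}),
\[
\D(G_1\mid X=\ell)=\frac1{16}
 \left(\frac{\E(S^4)}{\E(S^2)}-\Bigl(\frac{\E(S^3)}{\E(S^2)}\Bigr)^2\right),
\]
which is $\frac{24}{400}$ for the first law and $\frac9{400}$ for the second.
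By theorem \ref{th:exist}, both values come from solutions of the same system
with the same $\alpha$.
$\blacksquare$
\end{example}

Identity (\ref{eq:point}) explains this failure in general, because it holds
even at points that describe no individual.

\begin{proposition}
\label{prop:sharp}
Let $\alpha$ be a normalized basis of $Q$, and let $d(\ell)<|Z(\ell)|$.
Suppose that the minimum in {\rm(\ref{eq:d})} is attained at a point $x$ with
$(\alpha x)^\ell\ne0$. If $x_k\ne0$ and $v=(d(\ell)+1)\one_k$, then
$h^v_\ell$ takes every real value on the solutions of the main system with
this $\alpha$.
\end{proposition}

\begin{prooff}
Write $s(m)$ for the number of nonzero entries of a pattern $m$, and put
$n=s(\ell)+d(\ell)+1\le J$. Define $\delta^u_m=x^u(\alpha x)^m$ if
$|u|+s(m)=n$, and $\delta^u_m=0$ otherwise. All terms of an equation (S1) have
the same value of $|u|+s(m)$, so $\delta$ satisfies (S1) by (\ref{eq:point}).

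The vector $\alpha x$ has only $n-1$ nonzero blocks, so $\delta^0_m=0$ for all
$m$. As $n-1<J$, one block vanishes, and summing it gives
$x_1+\dots+x_K=0$. Hence
$\sum_{|u|=n}C_u\delta^u_0=(x_1+\dots+x_K)^n=0$. Any multiple of $\delta$ may
therefore be added to the solution of theorem \ref{th:exist}, and
$\delta^v_\ell\ne0$.
\end{prooff}

\begin{corollary}
For a normalized basis $\alpha$ of $Q$, the main system has exactly one
solution $h$ if and only if every block $\alpha_j$ has rank $K$.
\end{corollary}

\begin{prooff}
If every block has rank $K$, then $d(\ell)=|Z(\ell)|$ for all $\ell$, and
theorems \ref{th:exist} and \ref{th:moments} apply. Otherwise $d(0)<J$, and
proposition \ref{prop:sharp} applies with $\ell=0$.
\end{prooff}

In particular, the solution is never unique when $K>L_j$ for some $j$. This
was suggested, on the evidence of examples, in \cite[remark 7.12]{KAMT04}.

%=======================================================================
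\section{Conclusion}

The main result of \cite{KAMT04} rests on three facts. The equations (S1) hold
pointwise, their lowest order factors a completion of the moment matrix, and
fixing one outcome lowers $d(\ell)$ by at most one. The last fact supplies the
corrected hypothesis for variances and extends uniqueness to all conditional
moments of order at most $d(\ell)$.

\begin{thebibliography}{KAMT05b}

\bibitem[AKYM05]{AKYM05}
I.~Akushevich, M.~Kovtun, A.~I. Yashin, and K.~G. Manton.
Linear latent structure analysis: from foundations to algorithms and
applications. arXiv:math/0508299, 2005.

\bibitem[AR56]{AR56}
T.~W. Anderson and H.~Rubin.
Statistical inference in factor analysis.
In {\em Proceedings of the Third Berkeley Symposium on Mathematical Statistics
and Probability}, volume~5, pages 111--150, 1956.

\bibitem[KAMT04]{KAMT04}
M.~Kovtun, I.~Akushevich, K.~G. Manton, and H.~D. Tolley.
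Grade of membership analysis: one possible approach to foundations.
arXiv:math/0403373, 2004.

\bibitem[KAMT05a]{KAMT05a}
M.~Kovtun, I.~Akushevich, K.~G. Manton, and H.~D. Tolley.
Linear latent structure analysis: mixture distribution models with linear
constraints. arXiv:math/0507025, 2005.

\bibitem[KAMT05b]{KAMT05b}
M.~Kovtun, I.~Akushevich, K.~G. Manton, and H.~D. Tolley.
A new efficient algorithm for construction of LLS models.
arXiv:math/0507021, 2005.

\bibitem[KAY14]{KAY14}
M.~Kovtun, I.~Akushevich, and A.~Yashin.
On identifiability of mixtures of independent distribution laws.
{\em ESAIM: Probability and Statistics}, 18:207--232, 2014.

\bibitem[Toh10]{Toh10}
\c{S}.~O. Toh\u{a}neanu.
On the De Boer--Pellikaan method for computing minimum distance.
{\em Journal of Symbolic Computation}, 45:965--974, 2010.

\bibitem[WC74]{WC74}
M.~A. Woodbury and J.~Clive.
Clinical pure types as a fuzzy partition.
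{\em Journal of Cybernetics}, 4:111--121, 1974.

\end{thebibliography}

\end{document}
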